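\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\bR{\mathbb{R}}
\newcommand\bE{\mathbb{E}}
\newcommand\bP{\mathbb{P}}
\newcommand\sA{\mathcal{A}}
\newcommand\sB{\mathcal{B}}
\newcommand\sC{\mathcal{C}}
\newcommand\sE{\mathcal{E}}
\newcommand\sT{\mathcal{T}}
\newcommand\one{\mathbf{1}}
\newcommand\vol{\mathrm{vol}}
\newcommand\Ent{\mathrm{Ent}}
\newcommand\dist{\mathrm{dist}}
\newcommand\ls{\langle}
\newcommand\rs{\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\title{Optimality of 1-norm regularization among all convex regularizers for the probability of uniform sparse recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regularizer for sparse recovery can be rated by the volume left free by its descent cones or, more generally, by the probability that it recovers all $k$-sparse vectors of $\bR^n$ from $m$ Gaussian measurements. The 1-norm was known to maximize this quantity among weighted 1-norms for $n=3$, $k=1$, $m=2$. In higher dimension, its optimality had been established for substitute criteria built on the restricted isometry property. We treat the original criterion. For the volume ($m=n-1$), the 1-norm is the best weighted 1-norm for all $n>2k$, and it is optimal among all coercive convex regularizers when $k=1$ or $n\geq Ck$. For the probability of recovery, it is optimal among all coercive convex regularizers as soon as $m\geq Ck^2\log(en/k)$. These inequalities are exact and non-asymptotic. For $k\geq2$, they cannot be extended below the order $k\log(n/k)$.
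\end{abstract}

\section{Introduction}
Let $\Sigma=\Sigma_k$ be the set of vectors of $\bR^n$ with at most $k$ non-zero entries. An unknown $x_0\in\Sigma$ is observed through
\begin{equation}
y=Mx_0,
\end{equation}
where $M$ is an $m\times n$ matrix with $m<n$, and is estimated by
\begin{equation}\label{eq:min}
x^*\in\arg\min_{Mx=y}R(x).
\end{equation}
The regularizer $R$ is chosen before $M$, in the class $\sC$ of coercive convex functions $\bR^n\to\bR$. The usual choice is the $\ell^1$-norm \cite{FR}. We ask whether another choice can recover $\Sigma$ for a larger proportion of the matrices $M$.

\subsection{Best regularizer for the sparse model}
Traonmilin and Vaiter \cite{TV} formalized this question as the maximization of a \emph{compliance measure}. Their first measure, $A^U_\Sigma$, is the fraction of the sphere lying outside the descent cones. By computing solid angles, they showed that the $\ell^1$-norm maximizes it among the weighted norms $\|x\|_w=\sum_iw_i|x_i|$, $w_i>0$, when $n=3$ and $k=1$. For general $n$ and $k$ they replaced $A^U_\Sigma$ by two bounds on the restricted isometry constant that guarantees recovery, and proved the same statement for these.

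The results on restricted isometry constants were later extended to the whole class $\sC$ and to low-rank matrices \cite{TVG,TGV}. The volume problem in general dimension is left open in \cite[Section 2.6]{TGV}, and we know of no published case beyond the three-dimensional one. Remark 3 of \cite{TGV} introduces the analogous measure for kernels of higher dimension, and asks whether a maximizer of $A^U_\Sigma$ can fail to be optimal for it. Lower bounds valid for large classes of convex penalties are also known in regression \cite{CM}, but they are asymptotic and concern one signal at a time.

\subsection{Compliance measures}
We use the symmetrized descent cones of \cite{TGV}. For norms, their union is the set used in \cite{TV}.

\begin{definition}[Descent cones, success]
Let
\[
\sT_R(\Sigma):=\{tz:\ t\in\bR,\ R(x+z)\leq R(x)\text{ for some }x\in\Sigma\}.
\]
We say that $R$ \emph{succeeds} on a subspace $L$ if $L\cap\sT_R(\Sigma)=\{0\}$, and that it \emph{fails} otherwise.
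\end{definition}

Every $x_0\in\Sigma$ is the unique solution of \eqref{eq:min} if and only if $R$ succeeds on $\ker M$. For a weighted $\ell^1$-norm, success on $L$ is the null space property \cite[Chapter 4]{FR}:
\begin{equation}\label{eq:nsp}
\|z_S\|_w<\|z_{S^c}\|_w\qquad\text{for all }z\in L\setminus\{0\}\text{ and all }|S|=k.
\end{equation}
From now on $M$ has independent standard Gaussian entries, so that its kernel is a uniformly distributed subspace of dimension $n-m$. We set
\begin{equation}
A^{U,m}_\Sigma(R):=\bP(R\text{ succeeds on }\ker M).
\end{equation}
This is $1-V_{n-m}(\sT_R(\Sigma))$ in the notation of \cite[Remark 3]{TGV}. If $S(1)$ is the unit sphere, the measure of \cite{TV} is
\begin{equation}
A^U_\Sigma(R)=1-\frac{\vol(\sT_R(\Sigma)\cap S(1))}{\vol(S(1))}=A^{U,n-1}_\Sigma(R).
\end{equation}
When $n\leq2k$, every vector is a difference of two elements of $\Sigma$ and these measures vanish identically. We therefore assume $n>2k$.

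\subsection{Optimality results}
\begin{enumerate}
\item Section~\ref{sec:vol} deals with $A^U_\Sigma$. For all $n$ and $k$, its only maximizers among weighted $\ell^1$-norms are the multiples of $\|\cdot\|_1$ (Theorem~\ref{th:weighted}). If $k=1$ or $n\geq C_1k$, the $\ell^1$-norm maximizes it over all of $\sC$ (Theorem~\ref{th:vol}).
\item Section~\ref{sec:gauss} deals with kernels of higher dimension. The $\ell^1$-norm maximizes $A^{U,m}_\Sigma$ over $\sC$ whenever $m\geq C_2k^2\log(en/k)$ (Theorem~\ref{th:gauss}). Some lower bound on $m$ is needed (Proposition~\ref{prop:few}), and this answers the question of \cite[Remark 3]{TGV}.
\end{enumerate}
The proofs are in the Annex.

\section{The case of one-dimensional kernels}\label{sec:vol}

\subsection{Weighted $\ell^1$-norms}
\begin{theorem}\label{th:weighted}
Let $k\geq1$, $n>2k$ and $w\in(0,\infty)^n$. Then $A^U_\Sigma(\|\cdot\|_w)\leq A^U_\Sigma(\|\cdot\|_1)$, with equality if and only if all the weights are equal.
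\end{theorem}

In statistical terms, the test of equality of $n$ Gaussian variances that rejects when the $k$ largest observations carry half of the $\ell^1$-norm is unbiased. Results of this kind for other statistics are in \cite{CSt,CSa}. Our proof deforms the weights continuously and uses the classical likelihood ratio comparison between a point and its image by a transposition.

\subsection{General convex regularizers}
We summarize an arbitrary regularizer by a function on a finite graph. Let $\Omega$ be the set of \emph{signed supports}, that is, of vectors in $\{-1,0,1\}^n$ with exactly $k$ non-zero entries. A \emph{neighbor} of $s\in\Omega$ is obtained by deleting one non-zero entry and inserting $\pm1$ at a position outside the support of $s$.

\begin{lemma}\label{lem:exchange}
For every $R\in\sC$ there is an even function $p:\Omega\to(0,\infty)$ with the following property. Suppose that $R$ succeeds on $L$. Let $z\in L$, let $\sigma\in\{\pm1\}^n$ satisfy $\sigma_iz_i=|z_i|$ for all $i$, and let $|S|=k$. Then
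\begin{equation}\label{eq:exchange}
\|z_S\|_1^2\leq\sum_{i\in S}\sum_{j\notin S}|z_i||z_j|\,\frac{p(\sigma_S-\sigma_ie_i-\sigma_je_j)}{p(\sigma_S)}.
\end{equation}
\end{lemma}

For constant $p$, inequality \eqref{eq:exchange} is the non-strict null space property of the $\ell^1$-norm. Otherwise $R$ may gain on the signed supports where $p$ is small, and it loses on those where $p$ is large. We compare the two effects with a logarithmic Sobolev inequality, which is a consequence of the theorem of Lee and Yau \cite{LY}. Let $s$ be uniform on $\Omega$, let $s'$ be a uniform neighbor of $s$, and put
\[
\sE(f):=\tfrac12\bE\big(f(s)-f(s')\big)^2,\qquad \Ent(h):=\bE[h\log h]-\bE h\log\bE h,\qquad H:=k\log(en/k).
\]

\begin{lemma}\label{lem:lsi}
There is a universal constant $C_0$ such that, for all $f:\Omega\to\bR$, both $\Ent(f^2)$ and $\mathrm{Var}(f)$ are at most $C_0H\sE(f)$.
\end{lemma}

The volume of the set where the null space property fails reacts to a perturbation at an exponential rate of order at least $n$. When this rate is large compared with $H$, the losses exceed the gains.

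\begin{theorem}\label{th:vol}
There is a universal constant $C_1$ such that, if $n\geq C_1k$, or if $k=1$ and $n\geq3$, then
\[
A^U_\Sigma(R)\leq A^U_\Sigma(\|\cdot\|_1)\qquad\text{for all }R\in\sC.
\]
Equality holds if and only if $\sT_R(\Sigma)$ and $\sT_{\|\cdot\|_1}(\Sigma)$ differ by a set of measure zero.
\end{theorem}

No symmetry or separability of $R$ is assumed.

\section{Compliance measures based on Gaussian measurements}\label{sec:gauss}

\subsection{A sufficient number of measurements for optimality}
For a kernel of higher dimension we apply Lemma~\ref{lem:exchange} to the vector of the kernel that is worst for the $\ell^1$-norm. We have no explicit density for this vector. The main additional work is to show that, \emph{relative to the probability of failure}, two supports rarely compete for being the worst.

\begin{theorem}\label{th:gauss}
There is a universal constant $C_2$ such that, if $C_2k^2\log(en/k)\leq m<n$, then
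\[
A^{U,m}_\Sigma(R)\leq A^{U,m}_\Sigma(\|\cdot\|_1)\qquad\text{for all }R\in\sC.
\]
Equality holds if and only if $R$ and $\|\cdot\|_1$ succeed on the same kernels, up to a set of probability zero.
\end{theorem}

In this range the $\ell^1$-norm fails with exponentially small probability. The theorem says that no regularizer in $\sC$ lowers this probability by any amount.

\subsection{A necessary number of measurements for optimality}
\begin{proposition}\label{prop:few}
Let $k\geq2$, $k'=\lfloor k/2\rfloor$ and $2k\leq m<k'\log\big(n/(4k')\big)/\log9$. There is a norm $R$ such that
\[
A^{U,m}_\Sigma(R)>0=A^{U,m}_\Sigma(\|\cdot\|_1).
\]
\end{proposition}

Thus, for each fixed $k\geq2$, the order $\log n$ in Theorem~\ref{th:gauss} is sharp. Moreover, if $k\geq2$ and $n/k$ is large, the $\ell^1$-norm maximizes $A^U_\Sigma$ over $\sC$ but does not maximize $A^{U,2k}_\Sigma$. The situation envisaged in \cite[Remark 3]{TGV} therefore occurs.

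\section{Discussion and future work}
In the ranges above, the $\ell^1$-norm is optimal for the probability of uniform recovery itself, and this can be proved without computing any solid angle. Convexity enters only through Lemma~\ref{lem:exchange}. The constants $C_1$ and $C_2$ given by the proofs are large, and we have not tried to optimize them.

Two ranges remain open. For $k\geq2$ and $2k<n<C_1k$, we prove optimality for $A^U_\Sigma$ only among weighted $\ell^1$-norms. For general kernels, a factor of order $k$ separates Theorem~\ref{th:gauss} from Proposition~\ref{prop:few}. Lemma~\ref{lem:lsi} suggests that $k\log(en/k)$ is the right order. The extra factor appears because we control the competition between supports only in a window of width of order $1/k$.

It would also be interesting to find an analogue of Lemma~\ref{lem:exchange} for low-rank matrices, with partial isometries in the role of signed supports.

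\begin{thebibliography}{99}
\bibitem{CM} M.~Celentano and A.~Montanari. Fundamental barriers to high-dimensional regression with convex penalties. arXiv:1903.10603, 2019.
\bibitem{CSa} A.~Cohen and H.~B. Sackrowitz. Unbiasedness of tests for homogeneity. \emph{Ann. Statist.}, 15(2):805--816, 1987.
\bibitem{CSt} A.~Cohen and W.~E. Strawderman. Unbiasedness of tests for homogeneity of variances. \emph{Ann. Math. Statist.}, 42(1):355--360, 1971.
\bibitem{FPRU} S.~Foucart, A.~Pajor, H.~Rauhut and T.~Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\leq1$. \emph{J. Complexity}, 26:629--640, 2010. arXiv:1002.0672.
\bibitem{FR} S.~Foucart and H.~Rauhut. \emph{A mathematical introduction to compressive sensing}. Springer, 2013.
\bibitem{Gr} L.~Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 97:1061--1083, 1975.
\bibitem{KK} B.~Klartag and G.~Kozma. On the hyperplane conjecture for random convex sets. \emph{Israel J. Math.}, 170:253--268, 2009.
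\bibitem{LY} T.-Y. Lee and H.-T. Yau. Logarithmic Sobolev inequality for some models of random walks. \emph{Ann. Probab.}, 26(4):1855--1873, 1998.
\bibitem{MVV} K.~Mulmuley, U.~Vazirani and V.~Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7:105--113, 1987.
\bibitem{Sa} J.~Salez. A sharp log-Sobolev inequality for the multislice. \emph{Ann. Henri Lebesgue}, 4:1143--1161, 2021. arXiv:2004.05833.
\bibitem{TGV} Y.~Traonmilin, R.~Gribonval and S.~Vaiter. A theory of optimal convex regularization for low-dimensional recovery. \emph{Information and Inference}, 2024. arXiv:2112.03540.
\bibitem{TV} Y.~Traonmilin and S.~Vaiter. Optimality of 1-norm regularization among weighted 1-norms for sparse recovery: a case study on how to find optimal regularizations. arXiv:1803.00773, 2018.
\bibitem{TVG} Y.~Traonmilin, S.~Vaiter and R.~Gribonval. Is the 1-norm the best convex sparse regularization? arXiv:1806.08690, 2018.
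\end{thebibliography}

\section{Annex}
The letters $c,C$ denote positive universal constants that may change from line to line. Sums over $i,j$ run over $i\in S$ and $j\notin S$ unless stated otherwise.

\subsection{Proofs for Section~\ref{sec:vol}}

\begin{proof}[Proof of Theorem~\ref{th:weighted}]
Assume that $t_i:=\log w_i$ is not constant. For $y\in(0,\infty)^n$, let $S(y)$ index its $k$ largest entries and put $\Xi(y)=\|y_{S(y)}\|_1/\|y\|_1$. Let $g$ be a standard Gaussian vector and $y_i(\lambda)=e^{\lambda t_i}|g_i|$. By \eqref{eq:nsp}, we must show that
\[
\bP\big(\Xi(y(1))\geq1/2\big)>\bP\big(\Xi(y(0))\geq1/2\big).
\]
Almost surely, $\lambda\mapsto\Xi(y(\lambda))$ is Lipschitz, with derivative $\sum_{i,j}(t_i-t_j)y_iy_j/\|y\|_1^2$ almost everywhere, where $S=S(y)$. Let $\varphi_\lambda$ be the density of $y(\lambda)$, and let $y^{ij}$ be $y$ with entries $i$ and $j$ exchanged. We group the terms $(i,j)$ and $(j,i)$ by the change of variables $y\mapsto y^{ij}$. For every $C^1$ function $\chi$ this gives
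\begin{equation}\label{eq:flux}
\bE\chi\big(\Xi(y(1))\big)-\bE\chi\big(\Xi(y(0))\big)=\int\chi'(\Xi(y))\,\Gamma(y)\,dy,
\end{equation}
where
\[
\Gamma(y)=\sum_{\substack{i\in S(y),\ j\notin S(y)\\ t_i>t_j}}(t_i-t_j)\frac{y_iy_j}{\|y\|_1^2}\int_0^1\big(\varphi_\lambda(y)-\varphi_\lambda(y^{ij})\big)\,d\lambda .
\]
If $t_i>t_j$, $y_i>y_j$ and $\lambda>0$, then
\[
\frac{\varphi_\lambda(y)}{\varphi_\lambda(y^{ij})}=\exp\Big(\tfrac12(y_i^2-y_j^2)(e^{-2\lambda t_j}-e^{-2\lambda t_i})\Big)>1.
\]
Hence $\Gamma\geq0$.

Fix $i,j$ with $t_i>t_j$, and a strict ordering of the entries in which $y_i$ is largest and $y_j$ is smallest. On the vectors so ordered, $\Xi$ takes every value in $(k/n,1)$, in particular $1/2$. Near such a point $\Gamma$ is bounded away from zero, and $\Xi$ is smooth with non-zero gradient, so it can serve as a local coordinate. Let $\chi$ increase from $0$ to $1$ on $[1/2-h,1/2+h]$ and be constant elsewhere. The right-hand side of \eqref{eq:flux} then stays above a positive constant as $h\to0$. Since $\{\Xi=1/2\}$ is a null set, the left-hand side tends to the difference of the two probabilities.
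\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
As in \cite[Lemma 4]{TGV}, we first pass to a gauge. Let $\tilde R(x)=R(x)+R(-x)$, and let $N$ be the norm with unit ball $B=\{\tilde R\leq\tilde R(0)+1\}$. With $B^\circ$ the polar of $B$, define
\[
p(s):=\max_{y\in B^\circ}\ \prod_{i:\,s_i\neq0}(s_iy_i)_+ .
\]
This function is even and positive. (Maximizing a product is the device behind Auerbach bases.)

Suppose that $R$ succeeds on $L$. For $x\in\Sigma\cap\partial B$ and $z\in L\setminus\{0\}$ we have $\tilde R(x+z)>\tilde R(x)$, so $x+z\notin B$. By homogeneity, $\min_{z\in L}N(x+z)=N(x)$ for all $x\in\Sigma$. The two sides are the support functions of $B^\circ\cap L^\perp$ and of $B^\circ$. These sets therefore have the same projection on $\bR^S$, and the maximum defining $p(\sigma_S)$ is attained at some $y\in B^\circ\cap L^\perp$.

Put $u_i=\sigma_iy_i>0$ for $i\in S$ and $b_j=(-\sigma_jy_j)_+$ for $j\notin S$. Let $r_{ij}$ be the ratio of values of $p$ in \eqref{eq:exchange}. Testing the numerator of $r_{ij}$ with $y$ gives $b_j\leq u_ir_{ij}$. Since $\ls y,z\rs=0$, for each $i\in S$,
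\[
\sum_{l\in S}u_l|z_l|\leq\sum_{j\notin S}b_j|z_j|\leq u_i\sum_{j\notin S}r_{ij}|z_j|.
\]
Multiply by $|z_i|/u_i$, sum over $i$, and use the Cauchy--Schwarz inequality:
\[
\sum_{i,j}|z_i||z_j|r_{ij}\geq\Big(\sum_{i\in S}\frac{|z_i|}{u_i}\Big)\Big(\sum_{l\in S}u_l|z_l|\Big)\geq\|z_S\|_1^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lsi}]
Let $S$ be a uniform $k$-subset of $\{1,\dots,n\}$, and let $S'$ be obtained from it by a uniform exchange of one element. By \cite[Theorem 5]{LY}, in the form given in \cite[Theorem 3]{Sa}, every function $h$ of $S$ satisfies
\[
\Ent(h^2)\leq\frac{1}{\log2}\,\frac{k(n-k)}{n}\,\log\Big(\frac{n^2}{k(n-k)}\Big)\,\bE\big(h(S)-h(S')\big)^2 .
\]
For $\sigma$ uniform on $\{\pm1\}^n$ one has $\Ent(h^2)\leq\frac12\sum_{i=1}^n\bE(h(\sigma)-h(\sigma-2\sigma_ie_i))^2$ \cite{Gr}. Apply the subadditivity of entropy to $(\sigma,S)\mapsto f(\sigma_S)^2$. This gives
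\[
\Ent(f^2)\leq CH\sE(f)+\tfrac k2\,\bE\big(f(s)-f(s'')\big)^2,
\]
where $s''$ is $s$ with a uniformly chosen non-zero entry flipped. Delete that entry and insert a uniform sign at a uniform position outside the support. The result is a uniform neighbor of $s$, and also a uniform neighbor of $s''$. So the last expectation is at most $8\sE(f)$, which proves the entropy bound. Applying it to $1+tf$ and letting $t\to0$ gives the variance bound.
\end{proof}

Theorems~\ref{th:vol} and~\ref{th:gauss} both rest on averaging over signed permutations. Given $R\in\sC$ and $\gamma\geq1$, let $f$ be the positive multiple of $p^\gamma$ with $\bE f^2=1$. For neighbors $s,s'$ set
\[
\xi(s,s'):=\frac1\gamma\Big(\frac{f(s')}{f(s)}-1\Big),\qquad\eta:=\max|\xi|,\qquad\sE:=\sE(f).
\]

\begin{lemma}\label{lem:avg}
Fix $|S|=k$ and $\sigma\in\{\pm1\}^n$, and let $G$ be a uniform signed permutation matrix. Put $s=G\sigma_S$ and $\xi_{ij}=\xi\big(s,G(\sigma_S-\sigma_ie_i-\sigma_je_j)\big)$.
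\begin{enumerate}
\item[(a)] Suppose that $\sigma_lz_l=|z_l|$ for all $l$ and that $\|z_S\|_1^2>\sum_{i,j}|z_i||z_j|(1+\xi_{ij})$. Then $R$ fails on every subspace containing $Gz$.
\item[(b)] $\xi_{ij}\geq-1/\gamma$, \ $\bE[f(s)^2\xi_{ij}]=-\sE/\gamma$ \ and \ $\bE[f(s)^2\xi_{ij}^2]=2\sE/\gamma^2$.
\item[(c)] Every real function $V$ of $G$ satisfies $\bE e^V-1\geq\bE[f(s)^2V]-C_0H\sE$.
\item[(d)] $\bE\xi_{ij}\leq\gamma\eta^2$ \ and \ $\sE\geq e^{-CH}\min(\eta,1)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Bernoulli's inequality gives $p(s')/p(s)\leq1+\xi(s,s')$, so (a) is Lemma~\ref{lem:exchange} applied to $Gz$.

Signed permutations act transitively on ordered pairs of neighbors. The pair defining $\xi_{ij}$ is therefore uniform, hence exchangeable, and (b) follows.

Jensen's inequality for the probability with density $f(s)^2$ gives $\log\bE e^V\geq\bE[f(s)^2V]-\Ent(f^2)$. With Lemma~\ref{lem:lsi} and $x-1\geq\log x$, this gives (c).

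The first part of (d) follows from $\xi(s,s')+\xi(s',s)=-\gamma\,\xi(s,s')\xi(s',s)$. For the second, $\max f\geq1$ and $\min f\leq\max f/(1+\eta)$, so $\max f-\min f\geq\min(\eta,1)/2$. Hence $\mathrm{Var}(f)\geq\min(\eta,1)^2/(8|\Omega|)$. We conclude with $|\Omega|\leq e^{2H}$ and Lemma~\ref{lem:lsi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:vol}]
If $p$ is constant, Lemma~\ref{lem:exchange} shows that, almost surely, the $\ell^1$-norm succeeds whenever $R$ does. Both assertions follow in this case. It remains to prove a strict inequality when $p$ is not constant.

For $k=1$, put $w_i=p(\pm e_i)$. Then \eqref{eq:exchange} gives $w_i|z_i|\leq\sum_{j\neq i}w_j|z_j|$, so $A^U_\Sigma(R)\leq A^U_\Sigma(\|\cdot\|_w)$ and Theorem~\ref{th:weighted} applies. From now on $n\geq C_1k$ with $C_1\geq138$.

\emph{Step 1: decomposition into half-lines.} We may take the kernel to be spanned by $GX$, where $X$ is the decreasing rearrangement of the absolute values of a standard Gaussian vector, independent of $G$. Let $S=\{1,\dots,k\}$ and $\lambda(x)=\sum_{i\leq k}x_i-\sum_{j>k}x_j$. The $\ell^1$-norm fails if and only if $\lambda(X)\geq0$.

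The vector $X$ has density proportional to $e^{-\|x\|_2^2/2}$ on the cone generated by the $n$ vectors $e_1+\dots+e_l$. Let $r=22k$. Write $X$ as the sum of a vector generated by those with $l\leq r$ and a vector generated by those with $l>r$. Condition on the directions of these two vectors, with representatives $X'$ and $X''$. By polar coordinates in each factor, $X$ is a positive multiple of $X'+\rho X''$, where $\rho>0$ has density proportional to
\[
\rho^{n-r-1}\|X'+\rho X''\|_2^{-n}.
\]
The first $r$ entries of $X''$ equal $\|X''\|_\infty$, so $-\lambda(X'')\geq20k\|X''\|_\infty$. If $\lambda(X')\leq0$, the $\ell^1$-norm has conditional probability of failure zero. So assume $\lambda(X')>0$, which happens with positive probability. We show that $R$ then has a strictly larger conditional probability of failure.

Scale $X'$ and $X''$ so that $Z=X'+X''$ satisfies $\|Z_S\|_1=\|Z_{S^c}\|_1=1$. Put
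\[
a=\lambda(X')=-\lambda(X'')\in(0,1],\qquad U=X''/a,\qquad u=\|U\|_\infty\leq\frac1{20k}.
\]
Then $X$ is a positive multiple of $Z(v)=Z+vU$, where $v>-a$ has density
\[
q(v)\propto(a+v)^{n-r-1}\|Z(v)\|_2^{-n}.
\]
We set $q=0$ on $(-\infty,-a]$. With $T(v)=1+kuv$, we have $\|Z(v)_S\|_1=T(v)$ and $\|Z(v)_{S^c}\|_1=T(v)+v$. Thus the $\ell^1$-norm fails exactly when $v\leq0$.

For $-a<v\leq1$ we have $T\geq0.95$, $\ls U,Z(v)\rs\leq u(2T+1)$ and $\|Z(v)\|_2^2\geq T^2/k$. Therefore
\begin{equation}\label{eq:steep1}
\frac{q'(v)}{q(v)}=\frac{n-r-1}{a+v}-n\frac{\ls U,Z(v)\rs}{\|Z(v)\|_2^2}\geq\frac{n-r-1}2-\frac n6\geq\kappa:=\frac n4 .
\end{equation}

\emph{Step 2: failure of $R$ on a half-line.} Use Lemma~\ref{lem:avg} with $\sigma=(1,\dots,1)$ and $\gamma=216$. By (a), $R$ fails if
\begin{equation}\label{eq:failv}
v+\sum_{i,j}c_{ij}(v)\xi_{ij}<0,\qquad\text{where }c_{ij}(v):=\frac{Z_i(v)Z_j(v)}{T(v)}.
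\end{equation}
Note that $c_{ij}(v)-c_{ij}(0)=vu(1-kZ_i)Z_j(v)/T(v)+vZ_iU_j$. Let
\[
h_{ij}=\Big(Z_i+\frac{u(1+kZ_i)}{0.95}\Big)(Z_j+U_j).
\]
Then, for $-a<v\leq1$,
\[
c_{ij}(0)\leq h_{ij},\qquad|c_{ij}(v)-c_{ij}(0)|\leq|v|h_{ij},\qquad\sum_{i,j}c_{ij}(0)=1,\qquad\sum_{i,j}h_{ij}\leq3.
\]
Define the following functions of $G$:
\[
Y=\sum_{i,j}c_{ij}(0)\xi_{ij},\qquad W=\sum_{i,j}h_{ij}|\xi_{ij}|,\qquad v_*=-Y-6W^2.
\]
Since $|Y|\leq W$, we have $v_*\leq W-6W^2<1$.

We claim that \eqref{eq:failv} holds whenever $-a<v<v_*$. If $W>1/2$, then $v_*\leq-1$ and there is no such $v$. If $W\leq1/2$, then $v\mapsto v+|v|W$ is increasing and $|v_*|\leq4W$. The left-hand side of \eqref{eq:failv} is then at most
\[
v+|v|W+Y<v_*+4W^2+Y\leq0.
\]

\emph{Step 3: averaging.} By the claim and \eqref{eq:steep1}, the conditional probability of failure of $R$ minus that of the $\ell^1$-norm is at least
\[
\bE_G\int_0^{v_*}q(v)\,dv\geq\frac{q(0)}\kappa\big(\bE_Ge^{\kappa v_*}-1\big).
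\]
The integral is oriented, and the inequality holds for either sign of $v_*$. By Lemma~\ref{lem:avg}(b) and the Cauchy--Schwarz inequality, $\bE[f(s)^2W^2]\leq18\sE/\gamma^2$. Hence
\[
\bE[f(s)^2v_*]\geq\frac\sE\gamma-\frac{108\,\sE}{\gamma^2}=\frac{\sE}{432}.
\]
By (c), $\bE_Ge^{\kappa v_*}-1\geq(n/1728-C_0H)\sE$. Here $\sE>0$ because $p$ is not constant. The other factor is positive for $C_1$ large, since $H/n=(k/n)\log(en/k)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:gauss}}
Until the end of the proof of Theorem~\ref{th:gauss}, we assume $m\geq C_2kH$ with $C_2$ large. The constants $c,C$ do not depend on $C_2$. We discard the null set of matrices having $m$ dependent columns, so that every non-zero vector of $\ker M$ has more than $m$ non-zero entries. Put
\[
D_S(M):=\log\max_{z\in\ker M\setminus\{0\}}\frac{\|z_S\|_1}{\|z_{S^c}\|_1},\qquad D:=\max_{|S|=k}D_S,\qquad P_*:=\bP(D\geq0),\qquad\delta:=\frac1{400k}.
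\]
By \eqref{eq:nsp}, $P_*$ is the probability that the $\ell^1$-norm fails. If $D_S=D$ and $z$ attains $D_S$, then $S$ indexes $k$ largest entries of $z$ in absolute value, and these entries are non-zero.

We write $\varepsilon$ for any quantity bounded by $m^Ce^{CH-cm/k}$. Since $m/k\geq C_2H$ and $m/k\geq\sqrt{C_2m}$, such a quantity is as small as we wish for $C_2$ large.

\subsubsection{Estimates relative to the probability of failure.}
For $s\in\Omega$ with support $S$, let $F(s,\theta)$ be the event that $\ls s,z\rs\geq\theta\|z_{S^c}\|_1$ for some $z\in\ker M\setminus\{0\}$.

\begin{lemma}\label{lem:tail}
We have $P_*\geq m^{-Cm}$ and, for $0<\theta\leq2$,
\[
\bE\big[e^{\|Ms\|_2^2/(4k)}\one_{F(s,\theta)}\big]\leq e^{CH}\theta^{-m}P_*.
\]
\end{lemma}

\begin{proof}
Let $x=s/\sqrt k$ and $d=m-k+1$. Condition on the restriction of $M$ to $\bR^S\cap x^\perp$. Let $\Pi$ be the projection on the orthogonal complement of its image, identified with $\bR^d$. The vectors $v=\Pi Mx$ and $b_j=\Pi Me_j$, $j\notin S$, are independent standard Gaussian vectors. They are independent of $\|Mx\|_2^2-\|v\|_2^2$, which is a $\chi^2_{k-1}$ variable. With $K=\mathrm{conv}(\pm b_j)$, normalizing $z$ by $\ls x,z\rs=1$ shows that
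\[
F(s,\theta)=\{v\in(\sqrt k/\theta)K\}.
\]
The expectation in the statement is thus at most $2^{k/2}\theta^{-d}V\leq4^k\theta^{-m}V$, where
\[
V=\Big(\frac k{2\pi}\Big)^{d/2}\bE\,\vol(K).
\]
We now show that $P_*\geq e^{-CH}V$, by working facet by facet as in \cite{KK}.

Let $\omega_d$ be the volume of the Euclidean unit ball. As $K$ contains the cross-polytope spanned by $d$ of the $b_j$, and $\bE\chi_l\geq\sqrt{2l/\pi}$,
\begin{equation}\label{eq:volK}
\bE\,\vol(K)\geq\frac{2^d}{d!}\prod_{l=1}^d\bE\chi_l\geq\Big(\frac8{\pi d}\Big)^{d/2}\geq c^d\omega_d .
\end{equation}
Let $\sqrt d\,\Lambda$ be the largest operator norm of a matrix formed by $d$ of the $b_j$. The usual bound on the norm of a Gaussian matrix \cite[Theorem 9.26]{FR} and a union bound give
\begin{equation}\label{eq:Lambda}
\bP(\Lambda>2+t)\leq(en/d)^de^{-dt^2/2}\qquad(t\geq0).
\end{equation}
Triangulating its boundary splits $K$ into simplices $\mathrm{conv}(0,\pm b_{j_1},\dots,\pm b_{j_d})$, with distinct indices and one sign per index. A uniform point of $\mathrm{conv}(0,e_1,\dots,e_d)$ has mean squared norm at most $2/d$. By Markov's inequality, at least half of the volume of $K$ lies in the ball of radius $2\Lambda$. In particular $\vol(K)\leq2(2\Lambda)^d\omega_d$.

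Let $\Lambda_0=C\sqrt{\log(en/k)}$ with $C$ large. Since $d\geq k$, inequalities \eqref{eq:volK} and \eqref{eq:Lambda} give $\bE[\vol(K)\one_{\Lambda>\Lambda_0}]\leq\frac12\bE\,\vol(K)$. Consequently
\[
P_*\geq\bP(v\in\sqrt kK)\geq\tfrac14e^{-2k\Lambda_0^2}V\geq e^{-CH}V .
\]
The bound $P_*\geq m^{-Cm}$ follows from this, \eqref{eq:volK} and $H\leq m$.
\end{proof}

\begin{lemma}\label{lem:two}
Let $\sB$ be the event that $D_S\geq-2\delta$ for at least two sets $S$. Then $\bP(\sB)\leq e^{CH-2\delta m}P_*$.
\end{lemma}

\begin{proof}
On $\sB$, let $S'$ and $z$ attain $D$. Let $s'$ be the sign vector of $z_{S'}$, and normalize $z$ by $\ls s',z\rs=k$. Then $\|z_{S'^c}\|_1\leq e^{2\delta}k$. Moreover $F(s,e^{-2\delta})$ holds for some $s\in\Omega$ with support $S\neq S'$. There are at most $e^{4H}$ pairs $(s,s')$, so we may fix one. Let $x=s/\sqrt k$. By Lemma~\ref{lem:tail}, the part of the event where $\|Mx\|_2^2\geq16\delta m$ has probability at most $e^{CH-2\delta m}P_*$.

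On the remaining part, consider $M'=M(I+3xx^T)$. Its kernel contains $z'=z-\frac34ts$, where $t=\ls s,z\rs/k\in[-1,1]$. With $l=|S\setminus S'|\geq1$,
\[
\ls s',z'\rs\geq k-\tfrac34(k-l)=\frac{k+3l}4,\qquad\|z'_{S'^c}\|_1\leq e^{2\delta}\Big(k+\frac{3l}4\Big).
\]
Now $(k+3l)/(k+3l/4)\geq1+1/k\geq e^{200\delta}$, so $M'\in F(s',e^{198\delta}/4)$.

The map $M\mapsto M'$ has determinant $4^m$. The Gaussian density at $M$ is $e^{15\|Mx\|_2^2/2}\leq e^{120\delta m}$ times the density at $M'$. By Lemma~\ref{lem:tail}, the remaining part has probability at most
\[
4^{-m}e^{120\delta m}\cdot e^{CH}4^me^{-198\delta m}P_*\leq e^{CH-2\delta m}P_*.\qedhere
\]
\end{proof}

\subsubsection{Decomposition into lines.}
Fix $S$. The \emph{$S$-line} through $M$ is the set of matrices obtained by multiplying the block of columns $M_S$ by a positive number. Multiplying it by $e^{-t}$ multiplies $z_S$ by $e^t$ for every $z$ in the kernel. This adds $t$ to $D_S$ and changes every other $D_{S'}$ by at most $|t|$. We parametrize the line by the \emph{level} $u=D_S$. We will use the following observation twice.
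\begin{quote}
$(\ast)$ If $S'\neq S$ and $D_{S'}=D$ at some point of an $S$-line, then lowering the level by $t>0$ lowers $D_{S'}$ by strictly less than $t$.
\end{quote}
Indeed, a vector attaining $D_{S'}$ has non-zero entries in $S'\setminus S$, which do not change, and its mass outside $S'$ does not increase.

The set of levels where $D_S=D$ is $\{u\geq u_0\}$ for some $u_0\in[-\infty,\infty]$. By $(\ast)$, $S$ is the only maximizing set when $u>u_0$. If $u_0$ is finite, then by continuity some $S'\neq S$ has $D_{S'}=D_S=D$ at level $u_0$.

Let $\nu=km$. The squared Frobenius norm $\|M_S\|_F^2$ is a $\chi^2_\nu$ variable independent of the line. It equals $\rho^2e^{-2u}$, where $\rho$ depends only on the line. Given the line, the level thus has a density $q$ with
\begin{equation}\label{eq:score}
q'(u)/q(u)=\rho^2e^{-2u}-\nu .
\end{equation}
In particular, almost surely $D\neq0$ and the maximizing set is unique. Let $Q(u)=\int_u^\infty q$. We have
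\begin{equation}\label{eq:qQ}
q(u+t)\geq e^{-\nu t}q(u)\ \ (t\geq0),\qquad q\leq\nu Q,\qquad q'\leq8\nu Q.
\end{equation}
The first two bounds follow from \eqref{eq:score}. For the third, $q'(u)>0$ implies $Q(u)\geq\bP(\chi_\nu^2\leq\nu)\geq1/2$, while $q'\leq\int|q''|\leq\bE[(\chi_\nu^2-\nu)^2+2\chi^2_\nu]=4\nu$.

Call a line \emph{steep} if $\rho^2\leq\nu-m/2$. On a steep line, \eqref{eq:score} gives
\begin{equation}\label{eq:steep2}
q'(u)/q(u)\leq-m/2+3\delta\nu\leq-m/4\qquad(u\geq-\delta).
\end{equation}
Call a line \emph{regular} if it is steep and $u_0\leq-\delta$, and \emph{exceptional} otherwise. Put $\Psi=Q(\max(u_0,-\delta))$.

\begin{lemma}\label{lem:exc}
For each $S$, $\ \bE[\Psi\one_{\mathrm{exceptional}}]\leq\varepsilon P_*$.
\end{lemma}

\begin{proof}
On a line that is not steep, $q'/q\geq-m/2-4\delta\nu=-0.51m$ on $[-\delta,2\delta]$. Hence $q\leq e^{1.53\delta m}q(2\delta)$ on this interval, and \eqref{eq:qQ} gives
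\[
\Psi\leq Q(-\delta)\leq me^{1.53\delta m}Q(2\delta).
\]
By Lemma~\ref{lem:tail}, $\bE Q(2\delta)=\bP(D_S\geq2\delta)\leq e^{CH-2\delta m}P_*$. These lines therefore contribute at most $\varepsilon P_*$.

On a steep line with $-\delta<u_0<\infty$, \eqref{eq:steep2} gives $Q(u_0+\delta)\leq Q(u_0)/2$, so $\Psi\leq2\int_{u_0}^{u_0+\delta}q$. At levels in $[u_0,u_0+\delta]$, some $S'\neq S$ has $D_{S'}\geq u_0-\delta\geq-2\delta$, and the matrix belongs to $\sB$. These lines contribute at most $2\bP(\sB)$, and Lemma~\ref{lem:two} applies. Finally, $\Psi=0$ if $u_0=\infty$.
\end{proof}

When $p$ is very close to a constant, the gain on regular lines is only of second order in $\eta$. The next lemma makes the loss on exceptional lines of second order as well. It is in the spirit of the isolation lemma \cite{MVV}.

\begin{lemma}\label{lem:ridge}
Let $\tau=1/\nu$ and $0<h\leq\tau$. For each $S$,
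\[
\bE\Big[\one_{|u_0|\leq h}\max_{[0,\tau]}q\Big]\leq h\,\varepsilon P_*.
\]
\end{lemma}

\begin{proof}
For $S'\neq S$, let $\sA_{S'}$ be the set of matrices with $D_S\in[\tau,2\tau]$ whose $S$-line contains a point where $D_S=D_{S'}=D\in[-h,h]$. By \eqref{eq:qQ}, the left-hand side is at most $e^2\tau^{-1}\sum_{S'}\bP(\sA_{S'})$. It suffices to prove $\bP(\sA_{S'})\leq h\varepsilon P_*$ for a fixed $S'$.

Let $M(a,b)$ be obtained from $M$ by multiplying the columns in $S$ by $e^{-a}$, and then the columns in $S'$ by $e^{-b}$. There are $1$-Lipschitz functions $\phi,\psi$, depending on $M$, such that
\[
D_S(M(a,b))=a+\phi(b),\qquad D_{S'}(M(a,b))=b+\psi(a).
\]
Let $J=\{b\in[-\tau,0]:M(0,b)\in\sA_{S'}\}$. Shrinking $\nu$ coordinates by a factor $e^b\leq1$ multiplies the Gaussian measure of a set by at least $e^{\nu b}$. Hence $\bP(b\in J)\geq e^{-1}\bP(\sA_{S'})$ for $b\in[-\tau,0]$, and
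\begin{equation}\label{eq:J}
\bP(\sA_{S'})\leq e\,\tau^{-1}\,\bE|J|,
\end{equation}
where $|J|$ is the Lebesgue measure of $J$. Each $b\in J$ comes with an $a\in[-3\tau,0]$ such that $D_S=D_{S'}=D=u\in[-h,h]$ at $M(a,b)$. Since $5\tau\leq2\delta$, the set $J$ is empty unless $M\in\sB$.

Take $b_1<b_2$ in $J$, with associated $(a_1,u_1)$ and $(a_2,u_2)$. Write $\Delta$ for increments from the first point to the second. Let $\phi',\psi'\in[-1,1]$ be the corresponding difference quotients, with $\psi'=0$ if $\Delta a=0$. From $\Delta u=\Delta a+\phi'\Delta b=\Delta b+\psi'\Delta a$ we get
\begin{equation}\label{eq:quot}
(1-\phi'\psi')\Delta b=(1-\psi')\Delta u .
\end{equation}
Observation $(\ast)$ at $M(a_2,b_2)$, with the roles of $S$ and $S'$ exchanged, gives $\phi'<1$. Then \eqref{eq:quot} forces $\psi'<1$.

To bound $\psi'$ from below, let $T=S\cup S'$ and
\[
\beta=\min_{z\in\ker M\setminus\{0\}}\|z_{T^c}\|_1/\|z\|_1 .
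\]
As $a,b\leq0$, vectors in the kernel of $M(a,b)$ also have at least a fraction $\beta$ of their mass outside $T$. Increasing $a$ by $t\leq1$ does not decrease $\|z_{S'}\|_1$, and it multiplies $\|z_{S'^c}\|_1$ by at most $\beta+(1-\beta)e^t\leq e^{(1-\beta/2)t}$. Thus $\psi'\geq-1+\beta/2$, and \eqref{eq:quot} yields
\[
\Delta b\leq2h\,\frac{1-\psi'}{1-|\psi'|}\leq\frac{8h}\beta .
\]
We have shown that $|J|\leq8h\one_\sB/\beta$.

For $i\in T$, let $d_i$ be the distance from column $i$ of $M$ to the span of the other columns in $T$. For $z\in\ker M$ we have $|z_i|d_i\leq\|Mz_T\|_2\leq\|M\|_F\|z_{T^c}\|_1$. So
\[
1/\beta\leq1+\|M\|_F\sum_{i\in T}1/d_i.
\]
Each $d_i^2$ is a $\chi^2$ variable with at least $m/2$ degrees of freedom, so $\bE d_i^{-m/4}\leq1$. The $L^{m/4}$-norm of $\|M\|_F$ is at most $C\sqrt{mn}$. Hence the $L^{m/8}$-norm of $1/\beta$ is at most $Ck\sqrt{mn}$, and H\"older's inequality gives
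\[
\bE|J|\leq Chk\sqrt{mn}\;\bP(\sB)^{1-8/m}\leq h\,\varepsilon P_*.
\]
In the last step we used Lemma~\ref{lem:two}, the bound $P_*^{-8/m}\leq m^C$ from Lemma~\ref{lem:tail}, and $n\leq e^H$. We conclude with \eqref{eq:J}.
\end{proof}

\subsubsection{Proofs of the statements.}
\begin{proof}[Proof of Theorem~\ref{th:gauss}]
If $p$ is constant, success of $R$ implies $D\leq0$ by Lemma~\ref{lem:exchange}. Almost surely it then implies success of the $\ell^1$-norm, and both assertions follow. Assume that $p$ is not constant and take $\gamma=1/\delta$, so that $\eta>0$. We prove that $\bP(R\text{ fails})>P_*$.

On each $S$-line choose, measurably, a vector $z$ attaining $D_S$, and transport it along the line by rescaling $z_S$. Its signs $\sigma$ (taken to be $+1$ at zero entries) are constant on the line. So are the weights
\[
c_{ij}=\frac{|z_i||z_j|}{\|z_S\|_1\|z_{S^c}\|_1},
\]
which sum to one. Let $G$ be independent of $M$, and put $Y=\sum_{i,j}c_{ij}\xi_{ij}$. Then $Y\geq-\delta$ and $|Y|\leq\eta$. By Lemma~\ref{lem:avg}(a), $R$ fails on $G\ker M$ if $e^u>1+Y$, and in particular if $u>Y$.

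The subspace $G\ker M$ has the same law as $\ker M$. The events $\{u>u_0\}$, one for each $S$, form a partition up to a null set. Therefore
\begin{equation}\label{eq:main}
\bP(R\text{ fails})-P_*\geq\sum_S\bE\,I,\qquad I:=\bE_G\int_Y^0\one_{u>u_0}\,q(u)\,du,
\end{equation}
where the integral is oriented and $I$ is a function of the $S$-line.

\emph{Regular lines.} Let $\kappa=m/4$. Using $Y\geq-\delta\geq u_0$, then \eqref{eq:steep2}, and then Lemma~\ref{lem:avg}(b),(c), we get
\[
I\geq\frac{q(0)}\kappa\big(\bE_Ge^{-\kappa Y}-1\big)\geq\frac{q(0)}\kappa(\kappa\delta-C_0H)\sE\geq Q(0)\,\sE .
\]
The last step uses $\kappa\delta\geq C_0H+1$, and $Q(0)\leq q(0)/\kappa$, which follows from \eqref{eq:steep2}. Now $P_*=\sum_S\bE Q(\max(u_0,0))$. By Lemma~\ref{lem:exc}, exceptional lines account for at most half of this sum. With Lemma~\ref{lem:avg}(d), regular lines thus contribute to \eqref{eq:main} at least
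\begin{equation}\label{eq:gain}
\tfrac12P_*\sE\geq e^{-CH}\min(\eta,1)^2P_*.
\end{equation}

\emph{Exceptional lines.} We claim that they contribute at least $-\varepsilon\min(\eta,1)^2P_*$. We always have $I\geq-\Psi$. If $\eta>\tau$, the claim follows from Lemma~\ref{lem:exc}, since $1\leq\nu^2\min(\eta,1)^2$. If $\eta\leq\tau$, there are three cases.
\begin{itemize}
\item If $u_0>\eta$, then $I=0$.
\item If $|u_0|\leq\eta$, then $I\geq-\eta\max_{[0,\tau]}q$. We apply Lemma~\ref{lem:ridge} with $h=\eta$.
\item If $u_0<-\eta$, then $Q\leq\Psi$ on $[-\eta,\eta]$. By \eqref{eq:qQ}, $\int_Y^0q\geq-Yq(0)-8\nu\eta^2\Psi$. Since $\bE_GY\leq\gamma\eta^2$ by Lemma~\ref{lem:avg}(d), and $q(0)\leq\nu\Psi$, we get $I\geq-(\gamma+8)\nu\eta^2\Psi$. We apply Lemma~\ref{lem:exc}.
\end{itemize}
Summing over the at most $e^H$ sets $S$ proves the claim.

For $C_2$ large we have $\varepsilon e^{CH}<1$. The gain \eqref{eq:gain} then exceeds the loss, and the right-hand side of \eqref{eq:main} is positive.
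\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:few}]
By \cite[Lemma 2.4]{FPRU}, if $m<n$, $k'<n/2$, and every $2k'$-sparse vector minimizes the $\ell^1$-norm given its $m$ measurements, then $m\geq k'\log(n/(4k'))/\log9$. Under our hypothesis the $\ell^1$-norm therefore fails for every $M$.

Fix an $m\times n$ matrix $M_0$ in which any $2k$ columns are independent. There is $c_0>0$ such that $\dist(M_0x,M_0\bR^S)\geq c_0\|x_{S^c}\|_1$ for all $x\in\Sigma$ and $|S|=k$. Define two seminorms by
\[
\Phi(y)=\sum_{|S|=k}\dist(y,M_0\bR^S),\qquad R(v)=\inf\Big\{\sum_l\Phi(M_0x_l):\ v=\sum_lx_l,\ x_l\in\Sigma\Big\},
\]
where the decompositions are finite. Since $R(v)\geq c_0\|v_{S^c}\|_1$ for every $S$, $R$ is a norm.

Let $x\in\bR^S$, and let $g$ be a subgradient at $M_0x$ of the seminorm $\Phi-\dist(\cdot,M_0\bR^S)$. Then $\|g\|_2\leq\binom nk$ and $R(x)\leq\Phi(M_0x)=\ls g,M_0x\rs$. For every $x'\in\Sigma$,
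\[
\Phi(M_0x')\geq\ls g,M_0x'\rs+c_0\|x'_{S^c}\|_1 .
\]
Summing this over a decomposition of $x+z$ gives
\[
R(x+z)-R(x)\geq c_0\|z_{S^c}\|_1-\binom nk\|M_0z\|_2 .
\]
For each $S$, the right-hand side is continuous in $z$ and positive on the unit vectors of $\ker M_0$. By compactness, it is positive on $\ker M\setminus\{0\}$ for all $M$ in a neighborhood of $M_0$. So $R$ succeeds for all $M$ in this neighborhood, which has positive Gaussian measure.
\end{proof}

\end{document}
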